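# Pairwise Nash Learning from Human Feedback Needs a Target Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiapkin et al. (2025) prove that self-play policy gradient (Online IPO) finds the equilibrium of a KL-regularized preference game when the regularization $\beta$ is large. They remove this condition by anchoring the updates to a second, *target* policy. We show that no redesign of the pairwise loss can replace the target, and that the target cannot be compressed much. Take $n\ge 28$ responses and any smooth update rule that processes labels one pair at a time, has the equilibrium as its only rest point, and retains at most $n/4$ statistics of past policies. We construct a game and a parametrization, with a tangent kernel of condition number $O((1+\beta)^2)$, on which the rule never halves its initial exploitability. Without a bound on the condition number, almost every game is hard, and a target-free rule can even be led arbitrarily close to the equilibrium of the reversed preferences. In contrast, a rule that multiplies the labels of two pairs converges without a target for every $\beta>0$, using $O(1/\varepsilon)$ comparisons.

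## 1 Introduction

Language models are commonly aligned using comparisons between pairs of responses. These comparisons need not come from a reward function, so Nash Learning from Human Feedback (NLHF; Munos et al., 2024) seeks the equilibrium of the game that they define. In practice, one backpropagates a pairwise loss, such as that of Online IPO (Calandriello et al., 2024), through a parametrized policy.

**Self-play and target policies.** Tiapkin et al. (2025) give two guarantees for general parametrizations. Self-play policy gradient (SPG) converges if $\beta m\ge G^2$, where $G$ is the Lipschitz constant of the parametrization and $m$ is a Polyak–Łojasiewicz (PL) constant. Their proximal method PP–SPG, implemented as Nash Prox, needs no lower bound on $\beta$ but stores a target policy. They leave open whether the stability condition is necessary, and they name the memory for the target as a limitation.

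**Can one method avoid both costs?** A counterexample to Online IPO would not answer this question. One could still change the loss, the sampler or the optimizer, or keep a small sketch of the target. We rule out these changes simultaneously.

**Our approach.** The expected update of a rule is a vector field on logits. We show that if a pairwise field vanishes exactly at the equilibrium of every game, then it admits closed curves along which it always points forward. We then build a well-conditioned parametrization that unrolls such a curve into an attracting straight line. The optimizer advances along the line while the policy goes in circles.

**Contributions.**

- We prove that a stability condition of the order found by Tiapkin et al. is necessary for every consistent pairwise rule, even with a target of dimension linear in $n$ (Theorem 1).
- We show that, in almost every game, the parametrization can decide where a target-free rule ends up (Theorem 2).
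- We give a target-free rule with two comparisons per step that needs no stability condition (Theorem 3). Thus the restriction to single pairs cannot be dropped.

## 2 Related work

**Nash learning under parametrization.** The closest work is Tiapkin et al. (2025). For hidden monotone problems more generally, convergence is obtained by preconditioning with the Jacobian (Sakos et al., 2023) or by regressing on frozen targets (D'Orazio et al., 2025). We know of no earlier lower bound covering all pairwise losses, or bounding the dimension of the target.

**Non-convergence.** The idea of laying a parametrization along a curve on which the update points forward comes from the spiral example of Tsitsiklis and Van Roy (1997) for temporal-difference learning. Brandfonbrener and Bruna (2020) generalize it with rank-deficient kernels, and prove convergence for sufficiently well-conditioned ones. Mourrat (2026) constructs a two-sided PL function with periodic descent-ascent orbits. Each of these examples concerns one dynamics. Letcher (2021) defeats many algorithms at once, on general non-convex games. Our kernels have full rank everywhere, and our instances are solved by PP–SPG.

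**Integrability and double sampling.** Lemma 1 is a form of Osband's principle (see Fissler and Ziegel, 2016). The link between non-integrability, closed descending curves and reachability is classical (Carathéodory, 1909; Chow, 1939; Hurwicz and Richter, 1979). Our contribution is to show that consistency forces non-integrability, with a bound uniform over all rules. Theorem 3 uses the double sampling of Baird (1995); see also Casalaina-Martin et al. (2017) and Loizou et al. (2020).

## 3 Setting

We use a single context, which suffices for lower bounds. There are $n\ge4$ responses, and the reference policy $\pi^{\rm ref}$ has smallest probability $\pi_{\min}>0$.

**Regularized preference game.** A game is a matrix $A_{yy'}=\mathcal P(y\succ y')-\frac12$ in the set $\mathcal A$ of skew-symmetric matrices with entries in $(-\frac12,\frac12)$. For $\beta>0$, the exploitability of $\pi$ is
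$$\operatorname{SubOpt}_\beta(\pi)=\max_{\pi'}\ \big\{\pi'^\top A\pi-\beta\,\mathrm{KL}(\pi'\Vert\pi^{\rm ref})\big\}+\beta\,\mathrm{KL}(\pi\Vert\pi^{\rm ref}).$$
Let $Z=\mathbf 1^\perp\subset\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto $Z$. For logits $z\in Z$, put $\pi_z(y)\propto\pi^{\rm ref}(y)e^{z_y}$ and define the residual
$$r(z;A)=\beta z-\Pi A\pi_z .$$
Since $\pi_z^\top A\pi_z=0$, we have
$$\operatorname{SubOpt}_\beta(\pi_z)=\max_{\pi'}\big\{\langle\pi_z-\pi',r\rangle-\beta\,\mathrm{KL}(\pi'\Vert\pi_z)\big\}=\beta\log\mathbb E_{y\sim\pi_z}e^{-(r_y-\langle\pi_z,r\rangle)/\beta}.\tag{1}$$
Each game has a unique equilibrium (Munos et al., 2024). Its logits $z^\star(A)$ are the unique zero of $r(\cdot;A)$.

**Regular parametrizations.** The trained policy is $\pi_{\phi(\theta)}$, where $\phi:\mathbb R^d\to Z$ is smooth and $\phi(0)=0$. We call $\phi$ *regular* if $D\phi$ is $\ell$-Lipschitz and
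$$\mu I\preceq D\phi(\theta)D\phi(\theta)^\top\preceq G^2I\quad\text{on }Z,\text{ for all }\theta,$$
for some finite $\ell,G$ and $\mu>0$. Its condition number is $\kappa=G^2/\mu$. Tabular softmax has $\kappa=1$.

Regular parametrizations represent every full-support policy and satisfy the assumptions of Tiapkin et al. (Appendix F). Their theorems show that SPG converges when $\beta\ge C(\pi^{\rm ref})\sqrt\kappa$. They also show that PP–SPG converges for every $\beta\le1$, with a proximal weight that depends on $\phi$ only through $\kappa$.

**Additional notations.** Unmarked norms are Euclidean or operator norms, and $u\wedge v=uv^\top-vu^\top$. The Jacobian of $z\mapsto\pi_z$ is $H_z=\operatorname{diag}(\pi_z)-\pi_z\pi_z^\top$, which is invertible on $Z$. We will often use
$$r(z;A-v\wedge\mathbf 1)=r(z;A)+v\qquad(v\in Z).\tag{2}$$

## 4 Pairwise Rules

A *pairwise rule with a $k$-dimensional target* has two parts. The first is a smooth sketch $\omega:Z\to\mathbb R^k$ with $D\omega(0)$ onto. The second is a field
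$$g(z,w;A)=\sum_{y<y'}g_{yy'}(z,w,A_{yy'})\in Z,\qquad w\in\mathbb R^k,$$
where each $g_{yy'}$ is smooth, and real-analytic in its last argument. The expected gradient at parameter $\theta$ and target $w$ is $D\phi(\theta)^\top g(\phi(\theta),w;A)$. The rule is *target-free* if $k=0$.

Write $\bar g(z;A)=g(z,\omega(z);A)$ for the field when the target is up to date. The rule is *consistent* if, for every $A\in\mathcal A$, the only zero of $\bar g(\cdot;A)$ is $z^\star(A)$.

**Connection with Online IPO and Nash Prox.** The definition covers estimators $\sum_y c_y\nabla_\theta\log\pi_{\phi(\theta)}(y)$ whose sampler and coefficients depend smoothly on the current policy and the target. The coefficients may use any fixed number of binary labels of one pair, or an analytic function of its exact preference probability. Sums of such estimators are also covered, including leave-one-out estimators of any group size. Up to scaling, Online IPO is $g=H_zr$. Nash Prox has $k=n-1$, $\omega(z)=z$ and $g=H_z(r+\beta_{\rm target}(z-w))$.

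**Optimizers.** A run starts at $\theta_0=0$. At step $t$, it sets $z_t=\phi(\theta_t)$, picks any $w_t\in\operatorname{conv}\{\omega(z_0),\dots,\omega(z_t)\}$, and has expected gradient $F_t=D\phi(\theta_t)^\top g(z_t,w_t;A)$. This allows hard and soft target updates on any schedule. We consider two kinds of runs.

- An *exact run* is any zero-respecting sequence (Carmon et al., 2020): a coordinate of $\theta_{t+1}$ can be nonzero only if it is nonzero in one of $F_0,\dots,F_t$. This includes arbitrary step sizes, momentum, Adam, and extragradient or averaging in parameter space.
- A *stochastic run* is $\theta_{t+1}=\theta_t-\gamma_t(F_t+\xi_t)$ with deterministic $\gamma_t>0$. Given the past, $\xi_t$ has mean zero and variance at most a locally bounded function of $(z_t,w_t)$.

We say that $\phi$ *confines* the rule to $O\subset Z$ if two conditions hold. Every exact run has $z_t\in O$ for all $t$. For every $\delta>0$, a stochastic run does so with probability at least $1-\delta$ once $\sum_t\gamma_t^2$ is small enough.

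### 4.1 Lower Bounds

**Theorem 1 (Stability threshold for all pairwise rules).** *There is an absolute constant $C$ with the following property. Let $\beta>0$, let $\pi^{\rm ref}$ be uniform, and let $n-2k\ge14$. For every consistent pairwise rule with a $k$-dimensional target, there are a game with $\operatorname{SubOpt}_\beta(\pi^{\rm ref})>0$ and a regular parametrization with $d=n$ and*
$$\kappa\le C\Big(1+\frac{\beta n}{n-2k}\Big)^2$$
*that confines the rule to $\{z:\operatorname{SubOpt}_\beta(\pi_z)>\frac12\operatorname{SubOpt}_\beta(\pi^{\rm ref})\}$.*

The bound on $\kappa$ does not depend on the rule, so the rule may be tuned to it. For $k=0$ and $\kappa\ge4C$, every rule fails whenever $\beta\le\sqrt{\kappa/4C}$. For fixed $n$, the threshold $\beta\asymp\sqrt\kappa$ of Online IPO is therefore optimal among all target-free pairwise rules. For $\beta\le1$ and $n\ge28$, convergence at a sufficiently large absolute condition number requires $k>n/4$, while PP–SPG uses $k=n-1$.

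The exploitability in Theorem 1 may be small. If we allow any finite $\kappa$, the failure is large and occurs in almost every game.

**Theorem 2 (Almost every game is hard).** *Fix $\beta>0$, any $\pi^{\rm ref}$, and a consistent pairwise rule. For Lebesgue-almost every $A\in\mathcal A$ and every $\varepsilon>0$, the following hold when the rule is trained on $A$.*

*(i) If $k\le n-4$, some regular parametrization confines the rule to $\{\|z\|<\varepsilon\}$.*

*(ii) Let $k=0$ and $n\ge6$. For every $A'\in\mathcal A$, there is a regular parametrization on which gradient descent with $\sum_t\gamma_t=\infty$ has $\|z_t-z^\star(A')\|<\varepsilon$ for all large $t$. This holds surely with exact gradients, and with probability at least $1-\delta$ in stochastic runs with $\sum_t\gamma_t^2$ small enough.*

Taking $A'=-A$ makes the rule learn the reversed preferences. For exact runs, the construction in (i) uses only $\bar g$ and $\omega$. Hence, if the proximal term of Nash Prox sees at most $n-4$ statistics of the target, one parametrization defeats all values of $\beta_{\rm target}$.

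*Sketch of the proofs.* Consistency forces $\bar g=h(z)r(z;A)$, where the invertible matrix $h(z)$ does not depend on the game. Many games share an equilibrium and differ in how they rotate around it, and a single matrix $h$ cannot cancel all these rotations. The remaining rotation yields a closed curve with $\langle\bar g(c),c'\rangle<0$ inside a level set of $\omega$. Along this curve the target never changes, so it has no effect. Appendices A–D give the complete proofs.

**Why does a full target escape?** If $\omega$ is injective, its level sets are points. Every movement of the policy is then visible to the proximal term.

**What is not covered?** Natural gradients use $D\phi$ beyond backpropagation. Critics and replay buffers retain labels, and group-normalized advantages combine pairs nonlinearly. None of these is a pairwise rule. Our parametrizations, including their constant $\ell$, depend on the rule and the game. The theorems limit guarantees that rest on conditioning and PL assumptions, and make no claim about a particular architecture.

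## 5 Residual Descent with Two Pairs

A product of two labels lets us descend a fixed loss,
$$\Phi(\theta)=\tfrac12\operatorname{Var}_{y\sim\pi^{\rm ref}}\big[r_y(\phi(\theta);A)\big].$$
Write $z=\phi(\theta)$ and $\pi=\pi_z$. Independently draw $y_+,y_-\sim\pi^{\rm ref}$, then $y_1,y_2\sim\pi$, and a uniform sign $\varsigma$. Query independent labels $p_1\sim\operatorname{Ber}(\mathcal P(y_\varsigma\succ y_1))$ and $p_2\sim\operatorname{Ber}(\mathcal P(y_+\succ y_2))$, and set
$$\widehat F=\big[\beta(z_{y_+}-z_{y_-})-\varsigma(2p_1-1)\big]\,\big[\beta\nabla_\theta\log\pi(y_+)-(p_2-\tfrac12)\nabla_\theta\log\pi(y_2)\big].\tag{3}$$
Here $z_{y_+}-z_{y_-}$ is the usual difference of log-ratios to the reference. The update is $\theta_{t+1}=\theta_t-\gamma_t\widehat F_t$, starting from $\theta_0=0$.

### 5.1 Theoretical Guarantees

**Theorem 3 (Two pairs suffice).** *Let $\beta>0$ and let $\phi$ be regular. There are explicit $m>0$ and $\nu\in(0,1)$, with $1/\nu$ polynomially bounded in $n,\beta,1/\beta,1/\pi_{\min},\kappa$ and $\ell/\mu$, such that the following holds. For $\delta\in(0,1)$, put*
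$$\Lambda=\log\frac{e}{\nu\delta},\qquad t_0=\frac{8\Lambda}{\nu},\qquad\gamma_t=\frac{2}{m(t+t_0+1)}.$$
*Then for every game and every $t$, with probability at least $1-\delta$,*
$$\operatorname{SubOpt}_\beta(\pi_{\phi(\theta_t)})\le\frac{\Lambda}{\nu\beta\pi_{\min}(t+t_0)}.$$

The proof is in Appendix E. The method uses $O(1/\varepsilon)$ comparisons, with no target, clipping, truncation or growing batch. For tabular softmax, the bound of Tiapkin et al. for PP–SPG is $\widetilde O(1/\varepsilon^2)$, with constants exponential in $1/\beta$.

## 6 Conclusion

To converge on all regular parametrizations of a given conditioning, a pairwise rule needs either regularization of order $\sqrt\kappa$ or a target of dimension linear in $n$. These are the two regimes of Tiapkin et al., and combining two pairs avoids both. We leave open whether Theorem 1 extends beyond $k\approx n/2$, and whether the large failures of Theorem 2 occur at a condition number independent of the rule.

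## A Structure of Consistent Rules

Fix a consistent pairwise rule. Let $U=\{z^\star(A):A\in\mathcal A\}$. This set contains $0$ and is open by (2). It is connected because $z^\star$ is bounded with closed graph, hence continuous.

Let $N=\ker D\omega(0)$, which has codimension $k$ in $Z$. The implicit function theorem gives a smooth map $\iota$ from a neighborhood of $0$ in $N$ into $\{\omega=\omega(0)\}$, with $\iota(v)=v+O(\|v\|^2)$.

**Lemma 1 (Factorization).** *There is a smooth family of invertible linear maps $h(z):Z\to Z$, $z\in U$, such that $\bar g(z;A)=h(z)r(z;A)$ for all $A\in\mathcal A$.*

*Proof.* Fix $z=z^\star(A^0)$ and write $\pi=\pi_z$. For distinct $i,j,l$, let
$$C^{ijl}=\pi_l\,e_i\wedge e_j+\pi_i\,e_j\wedge e_l+\pi_j\,e_l\wedge e_i .$$
Then $C^{ijl}\pi=0$. Given $i<j$, choose two further responses $l\ne l'$. By consistency, $\bar g(z;A^0+sC^{ijl}+tC^{ijl'})=0$ for small $s,t$.

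The two triangles share only the pair $\{i,j\}$. Applying $\partial_s\partial_t$ therefore shows that the second derivative of $g_{ij}(z,\omega(z),\cdot)$ vanishes on an interval. By analyticity this function is affine, so $\bar g(z;\cdot)$ is affine.

The map $\bar g(z;\cdot)$ vanishes on a relatively open subset of the affine space $\{A:r(z;A)=0\}$, hence on all of it. Thus $\bar g=h(z)r$ with $h(z)$ linear. By (2), $h(z)v=\bar g(z;-v\wedge\mathbf 1)-\bar g(z;0)$ for small $v$, so $h$ is smooth. If $h(z)v=0$ for a small $v\neq0$, then $z$ is a rest point of the game $A^0-v\wedge\mathbf 1$ but not its equilibrium. This contradicts consistency. ∎

## B Descending Curves

Fix a game. A smooth curve $c:\mathbb R\to Z$ is *descending* if $c$ and each of its derivatives are bounded, $c(0)=0$, $\omega\circ c$ is constant, and
$$a(s):=-\langle\bar g(c(s)),c'(s)\rangle\quad\text{satisfies}\quad a_0:=\inf_s a(s)>0 .$$
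Its *distortion* is $\Gamma=\sup\|\bar g(c)\|\cdot\sup\|c'\|/a_0\ge1$.

**Lemma 2 (Realization).** *Let $c$ be descending and let $\varepsilon>0$. After a positive rescaling of the parameter of $c$, there is a regular $\phi:\mathbb R\times Z\to Z$ with $\kappa\le3\cdot10^5\,\Gamma^2$ and the following properties. Write $\theta_t=(s_t,v_t)$.*

*(a) Every exact run has $z_t=c(s_t)$ and $F_t=(-a(s_t),0)$ for all $t$.*

*(b) If $\sum\gamma_t^2$ is small enough, then with probability at least $1-\delta$ a stochastic run has $\|z_t-c(s_t)\|\le\varepsilon$ for all $t$, and also $s_t\to\infty$ when $\sum\gamma_t=\infty$.*

*Proof.* **Step 1: Construction.** Rescale $s$ so that $a_0=\sup\|\bar g(c)\|$. Then $\|c'\|\le\Gamma$, and $b(s)=\bar g(c(s))/a(s)$ has norm at most $1$. Take a smooth $\chi:Z\to[0,1]$ with $\|\nabla\chi\|\le1$ that equals $1$ on the unit ball and $0$ outside the ball of radius $3$. For small $\rho>0$, define
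$$f(s,v)=\chi(v/\rho)\Big(\langle b(s),v\rangle-\frac{\|v\|^2}{2\rho}\Big),\qquad \phi(s,v)=c\big(s+f(s,v)\big)+v .$$
We have $\|\nabla_vf\|\le12$ and $|\partial_sf|\le3\rho\sup\|b'\|\le\frac12$. Moreover,
$$D\phi=\begin{pmatrix}c'(s+f)&I\end{pmatrix}\begin{pmatrix}1+\partial_sf&\nabla_vf^\top\\0&I\end{pmatrix}.$$
The first factor has singular values in $[1,\sqrt2\,\Gamma]$, and the second in $[1/26,14]$. This gives the bound on $\kappa$. The second derivatives of $\phi$ are bounded and $\phi(0)=0$, so $\phi$ is regular.

**Step 2: Exact runs.** For $g\in Z$, the two components of $D\phi^\top g$ are
$$F^s=(1+\partial_sf)\langle c'(s+f),g\rangle,\qquad F^v=g+\langle c'(s+f),g\rangle\nabla_vf .\tag{4}$$
Suppose $v_0=\dots=v_t=0$. Then $w_t=\omega(0)$, so $g=\bar g(c(s_t))$. At $v=0$ we have $f=\partial_sf=0$ and $\nabla_vf=b$. Thus $F^s_t=-a$ and $F_t^v=\bar g-ab=0$, which forces $v_{t+1}=0$. Induction gives (a).

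**Step 3: Stochastic runs.** Let $T$ be the first time that $\|v_t\|>\rho$. For $t<T$, we have $z_t=c(s_t)+O(\rho)$ and hence $w_t=\omega(0)+O(\rho)$, with constants independent of $\rho$ and $t$. Also $\nabla_vf=b-v_t/\rho$ has norm at most $2$. So (4) gives
$$F^s_t=-a(s_t)+O(\rho),\qquad F_t^v=a(s_t)v_t/\rho+O(\rho).$$
Fix $\rho$ so small that, for $t<T$, we have $\|z_t-c(s_t)\|\le\varepsilon$, $F_t^s\le-a_0/2$, and $F^v_t=a(s_t)(v_t-q_t)/\rho$ with $\|q_t\|\le\rho/2$.

If all steps are at most $\rho/\sup a$, then $v_t-\gamma_tF^v_t$ is a convex combination of $v_t$ and $q_t$. The function $V(v)=(\|v\|-\rho/2)_+^2$ is convex, vanishes at $q_t$, and has a $2$-Lipschitz gradient. Let $\Sigma$ bound the noise variance before $T$. Then $\mathbb E_tV(v_{t+1})\le V(v_t)+\gamma_t^2\Sigma$ for $t<T$. Since $V(v_T)>\rho^2/4$, optional stopping gives
$$\mathbb P(T<\infty)\le4\Sigma\rho^{-2}\textstyle\sum_t\gamma_t^2 .$$
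The martingale $\sum_{i<\min(t,T)}\gamma_i\xi_i$ is bounded in $L^2$, so it converges. On $\{T=\infty\}$ we therefore have $s_t\ge\frac{a_0}2\sum_{i<t}\gamma_i-O(1)$ almost surely. ∎

**Lemma 3 (A loop for an affine field).** *Let $K\in\mathbb R^{3\times3}$ satisfy $\|K\|\le K_0$ and $K-K^\top=\Omega_0\,e_1\wedge e_2$ with $\Omega_0>0$. Let $0<R\le\alpha/(20K_0)$. There is a smooth $2\pi$-periodic curve $x$ with $x(0)=0$, $\|x\|\le3R$, $\|x'\|\le2R$ and*
$$\langle\alpha e_3+Kx(s),x'(s)\rangle=-\Omega_0R^2/2\quad\text{for all }s .$$

*Proof.* Put $x_1=R(\cos s-1)$, $x_2=R\sin s$ and
$$\Psi(x)=\alpha x_3+\tfrac12x^\top Kx+\tfrac12\Omega_0Rx_2 .$$
Since $x_2x_1'-x_1x_2'=Rx_2'-R^2$, every smooth choice of $x_3$ gives
$$\langle\alpha e_3+Kx,x'\rangle=\tfrac{d}{ds}\Psi(x)-\Omega_0R^2/2 .$$
Note that $\Omega_0\le2K_0$. For $|x_3|\le R$ we have $\|x\|\le3R$, so
$$|\Psi-\alpha x_3|\le6K_0R^2<\alpha R,\qquad\|\nabla\Psi-\alpha e_3\|\le4K_0R\le\alpha/5 .$$
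Hence $\Psi=0$ has a unique solution $x_3(s)\in(-R,R)$. It is smooth and periodic, with $x_3(0)=0$ and $|x_3'|\le R/4$. ∎

## C Proof of Theorem 1

Let $h=h(0)$ and
$$j=\lfloor(n-1-2k)/2\rfloor\ge6,\qquad\tau=\min\{\beta,\ j/(16n)\}.$$
The matrix $h$ may be arbitrarily ill-conditioned. We handle this by working at the scale of a middle singular value.

**Step 1: Vectors with small entries.** Every $i$-dimensional subspace of $\mathbb R^n$ contains a unit vector with sup-norm at most $i^{-1/2}$. Indeed, an extreme point of its intersection with $[-1,1]^n$ has at least $i$ coordinates equal to $\pm1$.

The space $Q=N\cap h^{-1}N$ has dimension at least $2j$. The singular value decomposition of $h|_Q$ gives $\sigma>0$ and $j$-dimensional subspaces $Q_-,Q_+\subset Q$ with
$$\|hv\|\le\sigma\|v\|\ \text{ on }Q_-,\qquad\|hv\|\ge\sigma\|v\|\ \text{ on }Q_+ .$$
Choose a unit vector $p_0\in hQ_+$ and put $q=\sigma h^{-1}p_0$, so that $\|q\|\le1$. Then choose orthonormal $p_1,p_2\in Q_-$, both orthogonal to $p_0$ and $q$. Each $p_i$ is chosen from a subspace of dimension at least $j-3\ge j/2$, so we can require $\|p_i\|_\infty^2\le2/j$. All four vectors lie in $N$.

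**Step 2: A rotation that $h$ does not cancel.** Put $\Delta=\langle J\zeta_1,h\zeta_2\rangle-\langle J\zeta_2,h\zeta_1\rangle$, and consider the following three choices.

| $J$ | $\zeta_1$ | $\zeta_2$ | $\Delta$ |
|---|---|---|---|
| $p_0\wedge p_i$, $i=1,2$ | $p_i$ | $q$ | $\sigma+\langle p_0,q\rangle\langle p_i,hp_i\rangle$ |
| $p_2\wedge p_1$ | $p_1$ | $p_2$ | $\langle p_1,hp_1\rangle+\langle p_2,hp_2\rangle$ |

Suppose the first two values are below $\sigma/2$. Then the two numbers $\langle p_i,hp_i\rangle$ have the same sign and modulus above $\sigma/2$, so the third value has modulus above $\sigma$. We can therefore fix a choice with $|\Delta|\ge\sigma/2$. In every case $\|\zeta_i\|\le1$, $\|h\zeta_i\|\le\sigma$ and $|J_{yy'}|\le4/j$.

For $S=\pm\tau J$, define
$$M=h(\beta I-S),\qquad\Omega(u,v)=\langle u,Mv\rangle-\langle v,Mu\rangle,\qquad u_i=\beta(\beta I-S)^{-1}\zeta_i\quad(i=1,2).$$
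Then $u_i\in\zeta_i+\operatorname{range}J\subset N$ and $Mu_i=\beta h\zeta_i$. Since $S$ is skew, $\|u_i\|\le1$. As $J^2=-I$ on the range of $J$,
$$(\beta I-\tau J)^{-1}-(\beta I+\tau J)^{-1}=\frac{2\tau}{\beta^2+\tau^2}J .$$
The two values of $\Omega(u_1,u_2)$ therefore differ by $2\beta^2\tau|\Delta|/(\beta^2+\tau^2)\ge\tau\sigma/2$. Fix the sign of $S$ so that $|\Omega(u_1,u_2)|\ge\tau\sigma/4$.

Choose a unit vector $u_3\in Q_-$ orthogonal to $\operatorname{range}J$ and to $\zeta_2$, with $\Omega(u_3,u_1)=\Omega(u_3,u_2)=0$. This imposes at most five linear conditions, and $j\ge6$. Then $u_3\perp u_1,u_2$ and $Su_3=0$.

Let $E=(u_1\ u_2\ u_3)$, exchanging $u_1$ and $u_2$ if $\Omega(u_1,u_2)<0$, and put $K=E^\top ME$. We obtain
$$\|E\|\le\sqrt3,\qquad\|(\beta I-S)E\|\le\sqrt3\,\beta,\qquad\|ME\|\le\sqrt3\,\beta\sigma,$$
and $K-K^\top=\Omega_0\,e_1\wedge e_2$ with $\Omega_0\ge\tau\sigma/4$.

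**Step 3: The game.** Let $\alpha=60\beta\sigma$. Choose a unit vector $p\in Q_-$ with $E^\top hp=0$ and $\langle p,h^{-1}u_3\rangle\ge0$. Set $\bar r=\alpha(h^{-1}u_3+p/\sigma)$. Then
$$E^\top h\bar r=\alpha e_3,\qquad\|h\bar r\|\le2\alpha,\qquad\|\bar r\|\ge60\beta .$$
Define $A_\eta=nS-\eta\,\bar r\wedge\mathbf 1$. The entries of $nS$ have modulus at most $1/4$, so $A_\eta\in\mathcal A$ for small $\eta>0$. We have $n\pi_z=\mathbf 1+z+O(\|z\|^2)$ and $S\mathbf 1=0$, so (2) gives
$$r(z;A_\eta)=\eta\bar r+(\beta I-S)z+O(\|z\|^2).\tag{5}$$

**Step 4: The curve.** Take $x$ from Lemma 3 with $K_0=3\beta\sigma$ and $R=1$, and put $c(s)=\iota(\eta Ex(s))$. By Lemma 1 and (5), as $\eta\to0$,
$$\bar g(c)=\eta(h\bar r+MEx)+O(\eta^2),\qquad c'=\eta Ex'+O(\eta^2).$$
Thus $-\langle\bar g(c),c'\rangle=\eta^2\Omega_0/2+O(\eta^3)$. For small $\eta$ the curve is descending, with
$$\Gamma\le\frac{126\beta\sigma\cdot4}{\tau\sigma/8}+o(1)\le4100\max\Big\{1,\frac{16n\beta}{j}\Big\}.$$
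Since $j\ge\frac37(n-2k)$, Lemma 2 gives the claimed bound on $\kappa$.

By (1), $\operatorname{SubOpt}_\beta=\|r\|^2/(2n\beta)+O(\eta^3)$ on the curve, including at $c(0)=0$. Also $\|(\beta I-S)Ex\|\le6\beta\le\|\bar r\|/10$. By (5), the exploitability on the curve is at least $0.81-o(1)$ times its positive value at $0$. Fix a small $\eta$. The ratio exceeds $\frac12$ on a neighborhood of the compact curve, and Lemma 2 confines the rule to that neighborhood. ∎

## D Proof of Theorem 2

For $z\in U$, let $\Omega_{z,A}(u,v)=\langle u,D_z\bar g\,v\rangle-\langle v,D_z\bar g\,u\rangle$. By Lemma 1, both $\bar g$ and $\Omega$ are affine in $A$. Call $z$ *twisted* for $A$ if there are $u_1,u_2,u_3\in Z$ with
$$\langle\bar g(z),u_1\rangle=\langle\bar g(z),u_2\rangle=0,\qquad\langle\bar g(z),u_3\rangle=1,\qquad\Omega_{z,A}(u_1,u_2)>0 .$$

**Lemma 4 (Small loops).** *Through a twisted point there are arbitrarily small smooth periodic curves with $\langle\bar g(c),c'\rangle<0$. If $z=0$ and all $u_i\in N$, they can be taken inside $\{\omega=\omega(0)\}$.*

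*Proof.* Add multiples of $u_1,u_2$ to $u_3$ so that $\Omega(u_3,u_1)=\Omega(u_3,u_2)=0$. Let $E=(u_1\ u_2\ u_3)$ and $\psi(x)=z+Ex$, or $\psi(x)=\iota(Ex)$ for the second claim. Then
$$D\psi(x)^\top\bar g(\psi(x))=e_3+Kx+O(\|x\|^2).$$
The second derivatives of $\psi$ contribute a symmetric matrix to $K$, so $K-K^\top=\Omega(u_1,u_2)\,e_1\wedge e_2$. Take $x$ from Lemma 3 with $\alpha=1$ and small $R$. The curve $c=\psi\circ x$ has $\langle\bar g(c),c'\rangle=-\Omega(u_1,u_2)R^2/2+O(R^3)<0$. ∎

**Lemma 5 (Rank).** *Let $z\in U$ and let $W\subset Z$ be a subspace. On skew matrices $X$ with $X\pi_z=0$, consider the linear map $X\mapsto(\Omega_{z,A+X}-\Omega_{z,A})|_{W\times W}$. Its rank is at least $1$ if $\dim W\ge3$, and at least $2$ if $\dim W\ge4$.*

*Proof.* Adding $X$ leaves $r(z)$ unchanged and changes $D_z\bar g$ by $-h\Pi XH_z$. So it changes $\Omega(u,v)$ by
$$-(h^\top u)^\top X(H_zv)-(H_zu)^\top X(h^\top v).$$
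Since $\mathbb R^n=Z\oplus\mathbb R\pi_z$, the restriction of $X$ to $Z\times Z$ is an arbitrary skew form. The rank in question therefore equals the rank of
$$\mathcal L(u\wedge v)=Yu\wedge v+u\wedge Yv\quad\text{on }\textstyle\bigwedge^2W',$$
where $W'=H_zW$ and $Y=h^\top H_z^{-1}$ is invertible.

If $u,v$ are independent and $\mathcal L(u\wedge v)=0$, then taking exterior products with $u$ and with $v$ shows that their plane is $Y$-invariant. So if $\mathcal L=0$, every plane in $W'$ is invariant. When $\dim W'\ge3$, intersecting planes shows that every line is invariant.

Now suppose $\operatorname{rank}\mathcal L\le1$. All bivectors in dimension three are decomposable, so every three-dimensional subspace of $W'$ is spanned by two invariant planes and is itself invariant. When $\dim W'\ge4$, intersecting these subspaces again shows that every line is invariant.

In either case $Y$ acts on $W'$ as a scalar $\lambda\neq0$. Then $\mathcal L=2\lambda I$ has rank at least $3$, a contradiction. ∎

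*Proof of (i).* Since $\dim N\ge3$, we can fix a three-dimensional $W\subset N$ with basis $v_1,v_2,v_3$. Consider the polynomial
$$P(A)=\sum_{\rm cyclic}\langle\bar g(0;A),v_3\rangle\,\Omega_{0,A}(v_1,v_2).$$
By Lemma 5, some $A^0$ with $A^0\pi^{\rm ref}=0$ has $\Omega_{0,A^0}\neq0$ on $W$. After a cyclic relabeling, $\Omega_{0,A^0}(v_1,v_2)\ne0$. Choose $\bar r$ so that $h(0)\bar r$ has inner products $0,0,1$ with $v_1,v_2,v_3$. By (2),
$$P(A^0-\eta\,\bar r\wedge\mathbf 1)=\eta\,\Omega_{0,A^0}(v_1,v_2)+O(\eta^2).$$
So $P\not\equiv0$, and $P(A)\ne0$ for almost every $A$.

A change of basis multiplies $P$ by a nonzero constant. Hence $P(A)\ne0$ means that $W\cap\bar g(0)^\perp$ is a plane on which $\Omega\ne0$. Thus $0$ is twisted, with vectors in $N$. Lemmas 4 and 2 finish the proof. ∎

*Proof of (ii).* **Step 1: Generic segments are twisted.** Fix a closed segment $\{z(t)\}\subset U$. Let $\mathcal B$ be the set of $(t,A)$ for which $z(t)$ is not twisted for $A$. We claim that near each of its points, $\mathcal B$ lies in the zero set of a submersion to $\mathbb R^2$.

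Near a point where $\bar g\ne0$, choose a smooth basis of $\bar g^\perp$ that depends only on $\bar g$. All entries of $\Omega$ in this basis vanish on $\mathcal B$. The perturbations in Lemma 5 leave $\bar g$ and the basis unchanged, and $\dim\bar g^\perp=n-2\ge4$. Hence two of the entries have independent differentials. This proves the claim for $\mathcal B\cap\{\bar g\neq0\}$, which is all we need: the remaining part $\{\bar g=0\}=\{r=0\}$ is itself a manifold of codimension $n-1$, by (2).

Thus $\mathcal B$ is covered by countably many manifolds of dimension at most $\dim\mathcal A-1$, and its projection to $\mathcal A$ is null. Fix a countable dense set $U_0\subset U$ containing $0$. For almost every $A$, every segment in $U$ with endpoints in $U_0$ consists of twisted points. Fix such an $A$.

**Step 2: Reachability.** Write $z\to z'$ if a piecewise smooth path from $z$ to $z'$ has $\langle\bar g(c),c'\rangle<0$ on each closed piece. This relation is transitive. Let $c$ be a loop from Lemma 4 through a twisted point $z$. For $z'$ near $z$, the paths
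$$c(s)+\tfrac{s}{2\pi}(z'-z)\qquad\text{and}\qquad c(s)+(1-\tfrac{s}{2\pi})(z'-z),\qquad s\in[0,2\pi],$$
show that $z\to z'$ and $z'\to z$.

Pick $z_1\in U_0$ within $\varepsilon/4$ of $z^\star(A')$. Since $U$ is open and connected, a polygonal path in $U$ with vertices in $U_0$ joins $0$ to $z_1$. All its points are twisted, so connectedness gives $0\to z_1$.

**Step 3: The curve.** For $s\le0$, repeat a loop through $0$. Then follow a path witnessing $0\to z_1$. Afterwards, repeat a loop through $z_1$ of diameter below $\varepsilon/4$. This defines a bounded Lipschitz curve $c$ with $\langle\bar g(c),c'\rangle\le-2a_1<0$ almost everywhere, for some $a_1$.

Mollify $c$ at scale $\eta$ and subtract the value at $0$, obtaining $c_\eta$. The derivative $c_\eta'(s)$ is an average of $c'(s')$ over $|s-s'|\le\eta$, and $c_\eta(s)=c(s')+O(\eta)$ on that range. So $\langle\bar g(c_\eta),c_\eta'\rangle\le-a_1$ for small $\eta$, and $c_\eta$ is descending. We also take $\eta$ small enough that $\|c_\eta-c\|\le\varepsilon/4$.

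Apply Lemma 2 with tolerance $\varepsilon/4$. In both the exact and the stochastic case $s_t\to\infty$, which proves the claim. ∎

## E Proof of Theorem 3

Put $b=\beta+\sqrt n$ and
$$m=\frac{\mu\pi_{\min}\beta^4}{b^2},\qquad L=b^2G^2+2(b\ell+\sqrt n\,G^2),\qquad B=\frac{6(1+\beta)G}{\sqrt{\pi_{\min}}},\qquad\nu=\frac{m^2}{2LB^2}.$$
Then $m\le\min\{L,B^2\}$, so $\nu\le\frac12$.

We have $\Phi=\frac12r^\top H_0r$, where $\pi_{\min}I\preceq H_0\preceq I$ on $Z$. Hence $\max r-\min r\le\sqrt2\|r\|\le2\sqrt{\Phi/\pi_{\min}}$. Hoeffding's lemma applied to (1) gives
$$\operatorname{SubOpt}_\beta\le\Phi/(2\beta\pi_{\min}).\tag{6}$$

**Step 1: PL inequality.** For $u\in Z$, let $v=(D_zr)u=\beta u-\Pi AH_zu$, and write $\|u\|_H^2=u^\top H_zu\le\|u\|^2$. Skew-symmetry gives $\langle H_zu,v\rangle=\beta\|u\|_H^2$, so $\|u\|_H\le\|v\|/\beta$.

Each coordinate of $AH_zu$ is the covariance under $\pi_z$ of $u$ with a row of $A$. Hence $\|AH_zu\|\le\sqrt n\|u\|_H$. It follows that $\|D_zr\|\le b$ and $\beta\|u\|\le(1+\sqrt n/\beta)\|v\|$. The smallest singular value of $D_zr$ is thus at least $\beta^2/b$, and
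$$\|\nabla\Phi\|^2\ge\mu(\beta^2/b)^2\|H_0r\|^2\ge2m\Phi .$$

**Step 2: Smoothness.** The second derivative of $(A\pi_z)_y$ in directions $u,v$ is the joint third central moment of $A_{y\cdot},u,v$. Its modulus is at most $\|u\|\|v\|$. So $r\circ\phi$ is $bG$-Lipschitz, and its Jacobian is $(b\ell+\sqrt n\,G^2)$-Lipschitz. If $\Phi(\theta)\le1$, then $\|H_0r\|\le2$. Expanding the square then gives, for every $\theta'$,
$$\Phi(\theta')\le\Phi(\theta)+\langle\nabla\Phi(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2 .$$

**Step 3: The estimator.** Let $\tilde r=\beta\log(\pi/\pi^{\rm ref})-A\pi$, which differs from $r$ by a multiple of $\mathbf 1$. Given $y_\pm$, the two factors in (3) are independent, with means $\tilde r_{y_+}-\tilde r_{y_-}$ and $\nabla_\theta\tilde r_{y_+}$. Therefore
$$\mathbb E\widehat F=\operatorname{Cov}_{\pi^{\rm ref}}(\tilde r,\nabla_\theta\tilde r)=\nabla\Phi .$$
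If $\Phi\le1$, the first factor has modulus at most $2/\sqrt{\pi_{\min}}+2$. Each score has norm at most $\sqrt2\,G$. Hence $\|\widehat F\|\le B$.

**Step 4: Concentration.** We use an exponential-moment recursion in the style of Madden et al. (2024). Write $\Phi_t=\Phi(\theta_t)$, $\lambda_t=\nu(t+t_0)$ and $q_t=1/(t+t_0)$. Let $T$ be the first time that $\Phi_t>1$.

We have $\lambda_{t+1}\gamma_tB^2=m/L\le1$. For $t<T$, Steps 1–3 and Hoeffding's lemma give
$$\log\mathbb E_te^{\lambda_{t+1}\Phi_{t+1}}\le\lambda_{t+1}\Big(\Phi_t-\frac{\gamma_t}2\|\nabla\Phi_t\|^2+\frac{LB^2\gamma_t^2}2\Big)\le(1-q_t)\lambda_t\Phi_t+q_t .$$
By Jensen's inequality, $M_t=\mathbb E[e^{\lambda_t\Phi_t}\mathbb 1\{T\ge t\}]$ satisfies $M_{t+1}\le e^{q_t}M_t^{1-q_t}$. Since $\Phi_0\le\frac18$, we have $M_0\le e^\Lambda$. As $\Lambda\ge1$, induction gives $M_t\le e^\Lambda$ for all $t$. Markov's inequality yields
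$$\mathbb P(T<\infty)\le\sum_{t\ge1}e^{\Lambda-\lambda_t}\le\frac{e^{-7\Lambda}}\nu\le\frac\delta2,\qquad\mathbb P(T\ge t,\ \lambda_t\Phi_t>2\Lambda)\le e^{-\Lambda}\le\frac\delta2 .$$
So $\Phi_t\le2\Lambda/\lambda_t$ with probability at least $1-\delta$, and (6) concludes the proof. ∎

## F Assumption Verification

This appendix supports the comparison with Tiapkin et al. (2025). Theorems 1–3 do not depend on it.

Let $J$ be a best-response objective with regularization $\lambda$. Here $\lambda=\beta$ for SPG, and $\lambda=\beta+\beta_{\rm target}$ inside PP–SPG. For tabular softmax, their Appendices C.3 and D.4 establish the following.

- The map $z\mapsto\pi_z$ is $1$-Lipschitz into $\ell_1$, the scores are bounded, and $J$ is $L_0$-smooth.
- Truncating small probabilities does not increase exploitability.
- On truncated policies, $\|\nabla_zJ\|^2$ dominates both $2m_0$ times the exploitability and a positive multiple of the squared span seminorm of the policy-space gradient.

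The constants are controlled along the outer iterations by arguments in policy space.

Let $\phi$ be regular. It is onto, because the solution of $\dot\theta=D\phi(\theta)^+z$ with $\theta(0)=0$ has $\phi(\theta(1))=z$. So truncation lifts to parameters, and we take the lift to be the identity where truncation is inactive. The Lipschitz and score bounds are multiplied by $G$. The smoothness constant becomes $G^2L_0+\ell\sup\|\nabla_zJ\|$, which is finite because $J$ is $L_0$-smooth and bounded. Both gradient inequalities persist, since $\|\nabla_\theta J\|^2\ge\mu\|\nabla_zJ\|^2$.

Their stability condition therefore reads $\lambda m_0\ge\kappa$. For SPG, $m_0=\beta e^{-2/\beta}\pi_{\min}^4/(1+\pi_{\min})^2$, so $\beta\ge C(\pi^{\rm ref})\sqrt\kappa$ suffices. For PP–SPG, $\lambda m_0\to\infty$ as $\beta_{\rm target}\to\infty$, so a large enough proximal weight suffices.

Finally, their truncation and clipping are inactive near the reference policy. The runs in Theorems 1 and 2(i) can be kept arbitrarily close to it, so adding these operations does not affect those lower bounds.
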